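# Sharp entropy exponents for bounded warped-linear functions of unlimited elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Warped-linear models replace the inner product of a linear classifier by the best score of a warping path through a weight matrix. By Jain's Representation Theorem, they are max-linear. We determine how much of the richness of max-linear functions they retain when the number of rows, the elasticity, is unlimited and the coefficients of their linear components are bounded. On the cube $[-1,1]^d$, for fixed $d$, max-linear functions with bounded coefficients have metric entropy of order $\varepsilon^{-d/2}$. We prove that their warped-linear counterparts have entropy $\varepsilon^{-\min(d,5)/2+o(1)}$ in $L^1$ and $L^2$ of the uniform distribution, and $\varepsilon^{-\min(d,\lceil d/2\rceil+2)/2+o(1)}$ in the supremum norm. Thus the mean-square exponent stops growing at series length five. The mean-square upper bound is polynomial in $d$, and the matching lower bounds are built from Ruzsa–Szemerédi graphs. As a consequence, the class probabilities of every bounded warped softmax model can be approximated to mean error $\varepsilon$ with elasticity $O(d^7\varepsilon^{-5/2})$, at the price of larger weights. The exponent $5/2$ is optimal for every $d\ge5$.

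**Keywords** Dynamic time warping · Warped softmax regression · Metric entropy · Ruzsa–Szemerédi graphs

## 1 Introduction

Warped-linear functions were introduced by Jain [8, 9] to make linear classifiers tolerant of temporal variation. Such a function aligns a time series with a weight matrix and returns the best score. The number of rows, called the elasticity, is the parameter that governs capacity.

The Representation Theorem of [9] says that every warped-linear function is a maximum of finitely many linear functions, one per warping path. That article leaves the converse open and asks for a theoretical analysis of the model class. The converse does hold if one may discard warping paths at will [8]. For the model of [9], in which all paths compete, the theorem gives only an upper bound on what elasticity can achieve.

In terms of metric entropy, this upper bound is classical. Uniformly bounded and uniformly Lipschitz convex functions of $d$ variables have entropy of order $\varepsilon^{-d/2}$ [2, 6]. Counting weights does not improve the bound, because the number of rows is unlimited.

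In this article, we find the correct exponents. All results concern series of length $d$ in the cube $[-1,1]^d$, and means refer to the uniform distribution. A model is called bounded if the coefficients of its linear components are bounded by a constant. We show the following:

1. *Entropy.* In mean and mean square, bounded warped-linear functions have the entropy exponent of convex functions in $\min(d,5)$ variables. In the supremum norm, the number of variables is $\min(d,\lceil d/2\rceil+2)$. So the exponent given by the Representation Theorem is sharp exactly when $d\le5$.
2. *Saturation.* Elasticity $O(d^7\varepsilon^{-5/2})$ suffices to approximate any bounded warped softmax model with a fixed number of classes to mean error $\varepsilon$. For $d\ge 5$ the exponent cannot be lowered, even if the approximating model has arbitrary weights.
3. *Failure of the converse.* For large $d$, some bounded max-linear function can be approximated to mean error $1/(32d)$ by a difference of two warped-linear functions only if their coefficients are exponentially large in $d$.

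Several ideas come from earlier work. Grouping ordered states by their expected value is due to Meka and Zuckerman [14], who used it to reduce the width of monotone branching programs. We adapt it to the maximum of a sum of two monotone real sequences. Our geometric pruning steps use the outer parallel body, as in [3, 5], and greedy polytope approximation, as in [10]. The unweighted analogue of our supremum-norm problem is to count the possible sets of short subsequences of a word, which was studied in [11, 12]. The graphs in our lower bound are those of Ruzsa and Szemerédi [15], obtained from Behrend's sets [1].

## 2 Preliminaries

This section fixes the function classes and states the published results that we use. The symbol $C$ denotes an absolute constant. The symbols $C_d$ and $\gamma_d$ denote positive constants that depend only on $d$. Their values may change between occurrences. We write $[K]=\{1,\dots,K\}$ and assume $0<\varepsilon\le1$.

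### 2.1 Warped-linear functions

An augmented time series is a vector $x=(x_0,\dots,x_d)$ with $x_0=1$. A weight matrix $W=(w_{ij})$ of *elasticity* $m$ has rows $1,\dots,m$ and columns $0,\dots,d$. A *warping path* $p$ runs from $(1,0)$ to $(m,d)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its *embedding* $w_p\in\mathbb R^{d+1}$ has $j$th coordinate $\sum_{i:(i,j)\in p}w_{ij}$. The *warped-linear function* of $W$ is
$$f_W(x)=W\otimes x=\max_p\sum_{(i,j)\in p}w_{ij}x_j=\max_p w_p^{\mathsf T}x .$$
We measure the size of $W$ by the norm
$$\|W\|=\max_p\|w_p\|_\infty .$$

Let $\mathcal X=\{1\}\times[-1,1]^d$. We compare two classes of functions on $\mathcal X$:

- $\mathcal W_d$ consists of all $f_W$ with $\|W\|\le1$, of any elasticity.
- $\mathcal M_d$ consists of all finite maxima of linear functions with coefficients in $[-1,1]$.

The Representation Theorem gives $\mathcal W_d\subseteq\mathcal M_d$.

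A *warped softmax model* with $c$ classes consists of matrices $W_1,\dots,W_c$ of a common elasticity. Its class probabilities are
$$h_k(x)=\frac{\exp f_{W_k}(x)}{\sum_l\exp f_{W_l}(x)} ,$$
and its *norm* is $\max_k\|W_k\|$.

### 2.2 Metric entropy

Let $\mu$ be the uniform probability measure on $\mathcal X$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$. The *metric entropy* $H_q(\mathcal F,\varepsilon)$ is the logarithm of the least number of closed $\|\cdot\|_q$-balls of radius $\varepsilon$ that cover $\mathcal F$. The centres are arbitrary. The *distance* between two softmax models is $\sum_k\|h_k-h'_k\|_1$.

We use four known facts.

- **(F1)** $H_\infty(\mathcal M_d,\varepsilon)\le C_d\,\varepsilon^{-d/2}$. This is Bronshtein's theorem [2]; see also [6, Theorem 3.2].
- **(F2)** Every finite set $Z$ has at least $\exp(|Z|/8)$ subsets whose pairwise symmetric differences have size at least $|Z|/4$ [13, Lemma 4.7].
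- **(F3)** The set $[N]$ has a subset of size $N^{1-o(1)}$ in which $s+s''=2s'$ implies $s=s'=s''$ [1].
- **(F4)** A class of measurable $[0,1]$-valued functions of pseudo-dimension at most $V\ge1$ has $L^1(\mu)$-entropy at most $CV\log(2/\varepsilon)$ [7].

In (F4), the pseudo-dimension is the largest number of pairs $(x,s)$ on which the tests $f(x)>s$ produce all possible outcomes as $f$ ranges over the class.

## 3 The limits of elasticity

This section states the results. All proofs are given in Sect. 4.

### 3.1 An entropy theorem

**Theorem 1 (Entropy Theorem)** *For every fixed $d\ge1$, as $\varepsilon\to0$,*
$$H_q(\mathcal W_d,\varepsilon)=\varepsilon^{-\min(d,5)/2+o(1)}\qquad(1\le q\le2),\tag{1}$$
$$H_\infty(\mathcal W_d,\varepsilon)=\varepsilon^{-\min(d,\lceil d/2\rceil+2)/2+o(1)}.\tag{2}$$
*Moreover, for all $d\ge1$ and $0<\varepsilon\le1$,*
$$H_2(\mathcal W_d,\varepsilon)\le Cd^7\varepsilon^{-5/2}\log(2/\varepsilon).\tag{3}$$

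Table 1 compares these exponents with that of max-linear functions.

**Table 1** The number $\kappa$ for which the entropy is $\varepsilon^{-\kappa/2+o(1)}$

| Length $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 150 |
|---|---|---|---|---|---|---|---|
| Max-linear | 3 | 4 | 5 | 6 | 7 | 8 | 150 |
| Warped-linear, supremum norm | 3 | 4 | 5 | 5 | 6 | 6 | 77 |
| Warped-linear, $L^1$ and $L^2$ | 3 | 4 | 5 | 5 | 5 | 5 | 5 |

The exponent $5/2$ arises as $2+1/2$. For fixed $d$, we may force the path through one of $O(\varepsilon^{-2})$ checkpoints in every column, at a cost of $\varepsilon$ in $L^2$. Between checkpoints, the passage from one column to the next involves only two coordinates of $x$. It is therefore described by a polygon, for which $O(\varepsilon^{-1/2})$ vertices suffice.

### 3.2 Saturation of elasticity

Let $m^*(\varepsilon)$ be the least integer with the following property: every two-class model of norm at most one is within distance $\varepsilon$ of a two-class model of elasticity at most $m^*(\varepsilon)$. The weights of the second model are unrestricted.

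**Theorem 2 (Saturation Theorem)**

1. *Let $R\ge1$. Every warped softmax model with $c$ classes and norm at most $R$ is within distance $\varepsilon$ of a model of elasticity at most $Cd^7(cR/\varepsilon)^{5/2}$ and norm at most $Ccd^3R^2/\varepsilon$.*
2. *For every fixed $d\ge5$, we have $m^*(\varepsilon)=\varepsilon^{-5/2+o(1)}$ as $\varepsilon\to0$.*

### 3.3 The converse of the Representation Theorem

In [9], the label dependency problem is addressed by using two discriminants. The log-odds are then a difference of warped-linear functions. Even such differences remain far from some max-linear functions unless the norms are very large.

**Theorem 3** *For every sufficiently large $d$ there is a function $g\in\mathcal M_d$ such that, for matrices $W_1,W_2$ of any elasticities,*
$$\|f_{W_1}-f_{W_2}-g\|_1\le\frac1{32d}\quad\Longrightarrow\quad\max(\|W_1\|,\|W_2\|)\ge2^{d/3}.$$

### 3.4 The role of the norm

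The norm $\|W\|$ takes all paths into account, including those that are never optimal. The next result shows that a bound on the function values over a larger cube serves equally well.

**Proposition 1** *Let $d\ge2$. If $|f_W|\le1$ on $\{1\}\times[-2,2]^d$, then $f_W=f_{W'}$ on $\mathcal X$ for some $W'$ with $\|W'\|\le5$.*

Conversely, $\|W\|\le1$ implies $|f_W|\le2d+1$ on the larger cube. Hence Theorem 1 also holds under this normalization for $d\ge2$.

## 4 Theoretical results

We first replace matrices by words. We then prove the upper bounds by deleting letters, and the lower bounds by constructing words.

### 4.1 Words and chains

A *letter of type* $j\in[d]$ is a linear form $ux_{j-1}+vx_j$ on $\mathbb R^{d+1}$, labelled with $j$. A *word* is a finite sequence $\omega=(\lambda_1,\dots,\lambda_\ell)$ of letters. A *chain* is a sequence of positions $t_1<\dots<t_d$ such that $\lambda_{t_j}$ has type $j$. We require every word to have a chain, and put
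$$F_\omega(x)=\max_{\text{chains}}\ \sum_{j=1}^d\lambda_{t_j}(x).$$
The sum is the *score* of the chain. A *subword* is obtained by deleting letters. A word is *$R$-bounded* if all coefficients $u,v$ lie in $[-R,R]$. In that case all scores on $[-1,1]^{d+1}$ lie in $[-2dR,2dR]$.

**Lemma 1** *For every $W$ there is a $\|W\|$-bounded word $\omega$ with $F_\omega=f_W$.*

*Proof* Let $S_j(i)=w_{1j}+\dots+w_{ij}$ and $S_j(0)=0$. A *crossing of type $j$* is a step from $(i,j-1)$ to $(i',j)$, where $i'\in\{i,i+1\}$. Assign to it the letter
$$S_{j-1}(i)\,x_{j-1}-S_j(i'-1)\,x_j,\tag{4}$$
and add $S_d(m)x_d$ if $j=d$. A path is determined by its $d$ crossings, and their letters sum to $w_p^{\mathsf T}x$.

Crossings of types $1,\dots,d$ belong to a common path exactly when the arrival row of each is at most the departure row of the next. List all crossings by increasing departure row. Within a row, list first the horizontal crossings by increasing type, and then the diagonal crossings by decreasing type. A crossing of type $j$ now precedes one of type $j+1$ exactly when the row condition holds. Thus paths correspond to chains.

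For $j<d$ and $i\ge1$, the number $S_j(i)$ is a coordinate of the embedding of a path that enters column $j$ in row $1$ and leaves it in row $i$. The number $S_d(m)-S_d(i'-1)$ is a coordinate of the embedding of a path that enters column $d$ in row $i'$. So all coefficients are bounded by $\|W\|$. □

In the other direction, a word can be realized up to an additive term that does not depend on the word. Put
$$\Gamma(x)=\sum_{j=1}^d\bigl(|x_{j-1}|+|x_j|\bigr).$$

**Lemma 2** *Let $\omega$ be an $R$-bounded word of length at most $\ell$, and let $\Lambda>0$. There is a matrix $W$ of elasticity $8\ell$ with $\|W\|\le2(\Lambda+R)$ such that*
$$0\le f_W(x)-\Lambda\Gamma(x)-F_\omega(x)\le4dR\qquad(x\in\mathcal X).$$
*The middle expression is zero whenever $\Lambda\min_j|x_j|\ge4dR$.*

*Proof* Repeat the last letter until the length is $\ell$. This does not change $F_\omega$. Replace each letter with coefficients $(u,v)$ by four consecutive letters of the same type with coefficients $(u\pm\Lambda,v\pm\Lambda)$. The new word $\omega'$ satisfies $F_{\omega'}=F_\omega+\Lambda\Gamma$.

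We define $W$ through its column sums $S_j(i)$. If the $t$th letter of $\omega'$ has type $j$ and coefficients $(u',v')$, set
$$S_{j-1}(2t-1)=u',\qquad S_j(2t-1)=-v'.$$
Set all other sums to zero. In particular, $S_d(8\ell)=0$. Every coordinate of an embedding is a difference of two such sums, which gives the norm bound.

By (4), the diagonal crossing from $(2t-1,j-1)$ to $(2t,j)$ carries the $t$th letter of $\omega'$. Call these crossings *proper*. They appear in the word of Lemma 1 in the same order as in $\omega'$. So the best path with only proper crossings has score $F_{\omega'}(x)$.

Every other crossing carries a letter with at most one nonzero coefficient. All coefficients have modulus at most $\Lambda+R$. A path with an improper crossing therefore has score at most
$$(\Lambda+R)\bigl(\Gamma(x)-\min_j|x_j|\bigr)\le\Lambda\Gamma(x)+F_\omega(x)+4dR-\Lambda\min_j|x_j| .$$
Here we used $\Gamma\le2d$ and $F_\omega\ge-2dR$. Both assertions follow. □

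### 4.2 The Checkpoint Lemma

Split a chain after its $j$th letter. The best first part available up to a position $\tau$ improves with $\tau$, and the best second part available after $\tau$ deteriorates. The next lemma shows that few values of $\tau$ matter if the two parts are independent.

**Lemma 3 (Checkpoint Lemma)** *Let $I$ be a finite nonempty interval of integers. Let $(A_\tau)_{\tau\in I}$ be a nondecreasing and $(B_\tau)_{\tau\in I}$ a nonincreasing random sequence, both with values in $[-L/2,L/2]$. Suppose that the two sequences are independent of each other. For every integer $N\ge1$ there is a nonempty deterministic set $T\subseteq I$ with $|T|\le2N$ and*
$$\mathbb E\Bigl(\max_{\tau\in I}(A_\tau+B_\tau)-\max_{\tau\in T}(A_\tau+B_\tau)\Bigr)^2\le\frac{L^2}N .$$

*Proof* The map $\tau\mapsto\mathbb EA_\tau$ is monotone. So $I$ splits into at most $N$ intervals $J=[\alpha,\beta]$ on each of which it varies by at most $L/N$. Let $T$ consist of their endpoints. Put
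$$a_J=A_\beta-A_\alpha\ge0,\qquad b_J=B_\alpha-B_\beta\ge0.$$
For $\tau\in J$ we have
$$A_\tau+B_\tau\le A_\beta+B_\alpha=(A_\alpha+B_\alpha)+a_J=(A_\beta+B_\beta)+b_J .$$
The difference of the two maxima is thus at most $\max_J\min(a_J,b_J)$. Its square is at most $\sum_Ja_Jb_J$. By independence,
$$\mathbb E\sum_Ja_Jb_J=\sum_J\mathbb Ea_J\;\mathbb Eb_J\le\frac LN\,\mathbb E\sum_Jb_J\le\frac{L^2}N .\qquad\square$$

The two parts of a chain share the coordinate $x_j$, so they are not independent. Homogeneity allows us to reduce this coordinate to a short list of fixed values.

**Lemma 4** *Let $1\le j<d$, and let $I$ be as above. For $\tau\in I$, let $A_\tau(x_0,\dots,x_j)$ and $B_\tau(x_j,\dots,x_d)$ be continuous, positively homogeneous of degree one, and of modulus at most $2d$ on $[-1,1]^{d+1}$. Suppose that $A_\tau$ is nondecreasing and $B_\tau$ is nonincreasing in $\tau$. For every integer $N\ge1$ there is a nonempty $T\subseteq I$ with $|T|\le8(d+1)N$ and*
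$$\Bigl\|\max_{\tau\in I}(A_\tau+B_\tau)-\max_{\tau\in T}(A_\tau+B_\tau)\Bigr\|_2\le\frac{16d}{\sqrt N}.$$

*Proof* Put $L=4d$ and $\rho=d/(d+1)$. For $k\ge0$ and $s=\pm1$, let
$$\Omega_{k,s}=\{x\in\mathcal X:\rho^{k+1}<sx_j\le\rho^k\}.$$
This set has measure $\rho^k(1-\rho)/2$. Let $\nu_{k,s}$ be the product measure on $[-1,1]^{d+1}$ under which $1/x_0$ is uniform on $(1,1/\rho]$, the coordinate $x_j$ equals $s\rho^{k+1}$, and the other $d-1$ coordinates are uniform on $[-1,1]$.

Take $x$ uniformly from $\Omega_{k,s}$ and put $\theta=\rho^{k+1}/|x_j|\in[\rho,1)$. Coordinates $0$ and $j$ of $\theta x$ have the same law as under $\nu_{k,s}$. Given $\theta$, the other coordinates are uniform on $[-\theta,\theta]^{d-1}$. Hence the law of $\theta x$ has density at most $\rho^{-(d-1)}$ with respect to $\nu_{k,s}$. For every continuous $\varphi\ge0$ that is positively homogeneous of degree two, it follows that
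$$\mathbb E_\mu[\varphi\mid\Omega_{k,s}]\le\rho^{-(d+1)}\,\mathbb E_{\nu_{k,s}}\varphi\le4\,\mathbb E_{\nu_{k,s}}\varphi.\tag{5}$$

Under $\nu_{k,s}$ the sequences $A$ and $B$ are independent. Put $N_k=\lfloor N\rho^{k/2}\rfloor$. Whenever $N_k\ge1$, apply Lemma 3 to $\nu_{k,s}$ with parameter $N_k$. Let $T$ be the union of the resulting sets. It is nonempty because $N_0\ge1$. Since
$$\sum_{k\ge0}\rho^{k/2}\le\frac2{1-\rho}=2(d+1),$$
we have $|T|\le8(d+1)N$.

Let $\varphi$ be the squared difference of the two maxima for this $T$. We claim that
$$\mathbb E_{\nu_{k,s}}\varphi\le\frac{2L^2}{N\rho^{k/2}}\qquad\text{for all }k,s.$$
If $N_k\ge1$, this follows from Lemma 3, since enlarging $T$ only decreases $\varphi$. If $N_k=0$, it follows from $\varphi\le L^2$ on the cube. That bound holds because $A$ and $B$ move in opposite directions, each by at most $L$.

Combining the claim with (5) gives
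$$\mathbb E_\mu\varphi\le\sum_{k\ge0}\rho^k(1-\rho)\,\frac{8L^2}{N\rho^{k/2}}\le\frac{16L^2}N .\qquad\square$$

### 4.3 Pruning

We need a classical fact about polygons [3, 5] and include its short proof. Here $|\cdot|$ denotes Euclidean length.

**Lemma 5** *Let $Z\subseteq[-1,1]^2$ be finite and nonempty, and let $0<\delta\le1$. There is a subset $Z'$ of size at most $17\delta^{-1/2}$ such that*
$$\max_{z\in Z}z^{\mathsf T}\xi\le\max_{z\in Z'}z^{\mathsf T}\xi+\delta|\xi|\qquad(\xi\in\mathbb R^2).$$

*Proof* For each unit vector $\xi$, fix a maximizer $z(\xi)\in Z$. The point $z(\xi)+\xi$ lies on the boundary of the sum of $\operatorname{conv}Z$ and the unit disk. This curve has length at most $16$. Cut it into at most $17\delta^{-1/2}$ arcs of length at most $\sqrt\delta$. From every arc that contains such a point, choose one, say $z(\xi')+\xi'$, and put $z(\xi')$ into $Z'$.

Suppose that $\xi$ and $\xi'$ give points on the same arc. Put $a=z(\xi)-z(\xi')$ and $b=\xi-\xi'$. Since $a^{\mathsf T}\xi'\le0$, we obtain
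$$a^{\mathsf T}\xi\le a^{\mathsf T}b\le|a+b|^2/4\le\delta.\qquad\square$$

**Proposition 2** *Every $1$-bounded word $\omega$ has a subword $\omega'$ of length at most $Cd^{13/2}\varepsilon^{-5/2}$ with $\|F_\omega-F_{\omega'}\|_2\le\varepsilon$.*

*Proof* *Step 1: choosing checkpoints.* Put $N=\lceil(32d^2/\varepsilon)^2\rceil$. We choose sets $T_1,\dots,T_{d-1}$ of positions in turn. A chain *respects* $T_i$ if $t_i\le\tau<t_{i+1}$ for some $\tau\in T_i$. Let $F_j$ be the maximum score of the chains that respect $T_1,\dots,T_j$. Thus $F_0=F_\omega$.

Suppose that $T_1,\dots,T_{j-1}$ have been chosen and that some chain respects them. Define:

- $A_\tau$ as the maximum score of the partial chains $t_1<\dots<t_j\le\tau$ that respect $T_1,\dots,T_{j-1}$;
- $B_\tau$ as the maximum score of the partial chains $\tau<t_{j+1}<\dots<t_d$.

Both kinds of partial chain exist for all $\tau$ in a nonempty interval $I$, and for no other $\tau$. This interval does not depend on $x$. For every nonempty $T_j\subseteq I$, some chain respects $T_1,\dots,T_j$, and
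$$F_{j-1}=\max_{\tau\in I}(A_\tau+B_\tau),\qquad F_j=\max_{\tau\in T_j}(A_\tau+B_\tau).$$
Lemma 4 provides $T_j$ with $|T_j|\le8(d+1)N$ and $\|F_{j-1}-F_j\|_2\le\varepsilon/(2d)$. Summing over $j$ gives
$$\|F_\omega-F_{d-1}\|_2\le\varepsilon/2.\tag{6}$$

*Step 2: deleting letters.* Put $T_0=T_d=\emptyset$. For each type $j$, cut the word after every position in $T_{j-1}\cup T_j$. This gives at most $16(d+1)N+1$ blocks. In every block that has letters of type $j$, apply Lemma 5 with $\delta=\varepsilon/(4d)$ to their coefficient pairs. Keep one letter for each selected pair, and delete the other letters of type $j$. The resulting sequence $\omega'$ has length at most
$$C\cdot d\cdot dN\cdot(d/\varepsilon)^{1/2}\le Cd^{13/2}\varepsilon^{-5/2}.$$

Fix $x\in\mathcal X$ and a chain that attains $F_{d-1}(x)$ and respects all checkpoint sets. Replace each $t_j$ by the position $t'_j$ of the best retained letter of type $j$ in the same block. There is a $\tau\in T_j$ with $t_j\le\tau<t_{j+1}$, and the blocks for both types $j$ and $j+1$ are cut at $\tau$. Hence $t'_j\le\tau<t'_{j+1}$, so the new positions form a chain.

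Each replacement loses at most $\sqrt2\,\delta$. Therefore
$$F_{d-1}-\varepsilon/2\le F_{\omega'}\le F_\omega\qquad\text{on }\mathcal X,$$
and (6) completes the proof. □

Independence is of no help in the supremum norm. There we use that one of the two parts of a chain involves only about half of the coordinates.

**Proposition 3** *Every $1$-bounded word $\omega$ has a subword $\omega'$ of length at most $C_d\,\varepsilon^{-(\lceil d/2\rceil+2)/2}$ with $\|F_\omega-F_{\omega'}\|_\infty\le\varepsilon$.*

*Proof* Put $\delta=\varepsilon/(d\sqrt{d+1})$. We prune one type at a time, always working in the current word.

Let $j\le\lceil d/2\rceil$. The score of a partial chain $t_1<\dots<t_j$ is a linear form whose coefficient vector lies in $[-2,2]^{j+1}$. Scan the letters of type $j$ from left to right. Let $P$ be the convex hull of the vectors of all partial chains that end at a letter retained so far. Retain the current letter exactly when some partial chain ending there has its vector at distance greater than $\delta$ from $P$. The distance to the empty set is infinite.

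Suppose that a chain uses a deleted letter. The vector of its first part is within $\delta$ of a convex combination of vectors of partial chains that end at earlier retained letters. For any $x\in\mathcal X$, one of these partial chains can replace the first part at a loss of at most $\delta|x|\le\varepsilon/d$.

To count the retained letters, let $\mathbb B$ be the unit ball of $\mathbb R^{j+1}$. Suppose that $P\ne\emptyset$ and that a vector $z$ is at distance greater than $\delta$ from $P$. Some unit vector $\xi$ then satisfies $z^{\mathsf T}\xi>\max_{y\in P}y^{\mathsf T}\xi+\delta$. The cap
$$\{z+b:\ b\in\mathbb B,\ b^{\mathsf T}\xi\ge1-\delta\}$$
is disjoint from $P+\mathbb B$. It has height $\delta$ and a $j$-dimensional base of radius at least $\sqrt\delta$. So each retained letter after the first increases the volume of $P+\mathbb B$ by at least $\gamma_d\,\delta^{(j+2)/2}$. Since $P+\mathbb B\subseteq[-3,3]^{j+1}$, at most $C_d\,\delta^{-(j+2)/2}$ letters are retained.

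For $j>\lceil d/2\rceil$, scan from right to left and use the partial chains $t_j<\dots<t_d$. The same argument applies with $d-j+1\le\lceil d/2\rceil$ in place of $j$. Summing losses and lengths over all types proves the claim. □

### 4.4 The lower bound construction

We begin with a discrete problem. A *string* is a finite, possibly empty, sequence of symbols $(j,a)$, where $j$ is the type and $a$ is the value. It *contains* $z=(z_1,\dots,z_e)$ if $(1,z_1),\dots,(e,z_e)$ is a subsequence of it.

**Definition 1** A set $Z\subseteq[K]^e$ is *$L$-programmable* if for every $U\subseteq Z$ there are $L$ strings with the following property: an element of $Z$ is contained in at least one of them exactly when it belongs to $U$.

No condition is imposed on vectors outside $Z$. Adding empty strings shows that $L$ may always be increased.

We regard a set $G\subseteq[K]^2$ as a bipartite graph. A matching $M\subseteq G$ is *induced* if every edge of $G$ whose two ends are covered by $M$ belongs to $M$.

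**Lemma 6** *Let $Z\subseteq[K]^e$ be $L$-programmable.*

1. *The set $Z\times[K]$ is $KL$-programmable.*
2. *If $G\subseteq[K]^2$ is a union of $r$ induced matchings, then*
$$G*Z=\{(a,z,b):(a,b)\in G,\ z\in Z\}\subseteq[K]^{e+2}$$
*is $rL$-programmable.*

*Proof* Let $U$ be a subset of the new set.

For the first claim, take for each $b\in[K]$ the $L$ strings for $\{z:(z,b)\in U\}$, and append the symbol $(e+1,b)$ to each of them.

For the second claim, let $s_{ab,1},\dots,s_{ab,L}$ be the strings for $\{z:(a,z,b)\in U\}$, with all types increased by one. For each of the $r$ matchings $M$ and each $l\in[L]$, form one string by concatenating, in any order, the pieces
$$(1,a)\ \ s_{ab,l}\ \ (e+2,b),\qquad(a,b)\in M.$$
Every element of $U$ is contained in one of these strings.

Conversely, suppose that $(a,z,b)\in G*Z$ is contained in the string for $M$ and $l$. Then $M$ covers both $a$ and $b$. Since $M$ is induced, $(a,b)\in M$. The symbols $(1,a)$ and $(e+2,b)$ occur only once in this string, and exactly $s_{ab,l}$ lies between them. So $s_{ab,l}$ contains $z$, with shifted types, and hence $(a,z,b)\in U$. □

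**Lemma 7** *Fix $e\ge1$ and put $\kappa=\min(e,\lceil e/2\rceil+2)$. As $K\to\infty$, there is a $K^2$-programmable set $Z\subseteq[K]^e$ of size $K^{\kappa-o(1)}$.*

*Proof* We recall the graph of Ruzsa and Szemerédi [15]. Put $N=\lfloor K/3\rfloor$ and let $S\subseteq[N]$ be the set from (F3). Let $G$ be the union of the matchings
$$M_r=\{(r+s,\ r+2s):s\in S\},\qquad r\in[N].$$
An edge determines $r$ and $s$, so $|G|=N|S|=K^{2-o(1)}$. If $(r+s,r+2s')$ is an edge with $s,s'\in S$, then $2s'-s\in S$, and hence $s=s'$. Thus each $M_r$ is induced.

The set $[K]$ is $1$-programmable: list the symbols $(1,a)$ with $a\in U$. By Lemma 6, the sets
$$[K],\qquad[K]^2,\qquad[K]^3,\qquad G*[K]^2,\qquad G*(G*[K])$$
are $K^2$-programmable. They settle the cases $e=1,\dots,5$.

The diagonal $\Delta=\{(a,a):a\in[K]\}$ is a single induced matching. Passing from $Z$ to $\Delta*Z$ adds two coordinates, multiplies the size by $K$, and needs no further strings. Starting from $e=4$ and $e=5$, this settles all larger $e$. □

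We now turn strings into functions. A symbol becomes a tangent to a parabola, so a wrong value costs order $K^{-2}$. Moving from one string to the next is made to cost the same order. With bounded coefficients, we can afford $K^2$ strings.

**Lemma 8** *Let $e\le d$ and let $Z\subseteq[K]^e$ be $K^2$-programmable. There are disjoint sets $Q_z\subseteq\mathcal X$, $z\in Z$, with $\mu(Q_z)\ge\gamma_dK^{-e}$, and functions $f_U\in\mathcal W_d$, $U\subseteq Z$, such that*
$$f_U-f_{U'}\ge\gamma_dK^{-2}\quad\text{on }Q_z\quad\text{whenever }z\in U\setminus U'.$$

*Proof* Put $\eta=1/(2K)$ and $\beta=(2^{d+3}d)^{-1/2}\le1/4$. For $0\le a\le K$, let $\zeta(a)=1/2+a\eta$. Write $r_j=x_j/x_{j-1}$. Let $Q_z$ consist of the points $x\in\mathcal X$ with
$$\zeta(z_j)-\beta\eta\le r_j\le\zeta(z_j)\quad(1\le j\le e),\qquad x_j\ge1/2\quad(j>e).$$
These sets are disjoint, and all coordinates of their points lie in $[2^{-d},1]$. The map $(r_1,\dots,r_e)\mapsto(x_1,\dots,x_e)$ has Jacobian $x_0x_1\cdots x_{e-1}$. Hence $\mu(Q_z)\ge\gamma_dK^{-e}$.

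Given $U$, concatenate its $K^2$ strings. Append one more string, $(1,0),\dots,(e,0)$, to ensure that a chain will exist. Replace each symbol $(j,a)$ of the $l$th string by the following letter of type $j$:
$$2\zeta(a)x_j-\zeta(a)^2x_{j-1}+l\eta^2\bigl(\mathbf 1_{j<e}\,x_j-\mathbf 1_{j>1}\,x_{j-1}\bigr).$$
Finally, append zero letters of types $e+1,\dots,d$. Since $l\eta^2\le1/2$, the resulting word $\omega_U$ is $3$-bounded.

Consider a chain whose first $e$ letters have values $a_1,\dots,a_e$ and come from strings $l_1\le\dots\le l_e$. At $x\in Q_z$ its score is
$$\sum_{j=1}^e\frac{x_j^2}{x_{j-1}}-\sum_{j=1}^ex_{j-1}\bigl(r_j-\zeta(a_j)\bigr)^2-\eta^2\sum_{j=1}^{e-1}x_j\,(l_{j+1}-l_j).\tag{7}$$
Denote the first sum by $\Psi(x)$. It depends neither on the chain nor on $U$. All terms of the other two sums are nonnegative. We distinguish two cases.

*Case 1: $z\in U$.* Some chain has $a_j=z_j$ for all $j\le e$ and $l_1=\dots=l_e$. By (7),
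$$F_{\omega_U}(x)\ge\Psi(x)-d\beta^2\eta^2=\Psi(x)-2^{-d}\eta^2/8.$$

*Case 2: $z\in Z\setminus U$.* No single string contains $z$. So every chain has $l_{j+1}>l_j$ or $a_j\ne z_j$ for some $j$. In the latter case $|r_j-\zeta(a_j)|\ge\eta/2$. By (7),
$$F_{\omega_U}(x)\le\Psi(x)-2^{-d}\eta^2/4.$$

Apply Lemma 2 with $R=3$ and $\Lambda=12d\,2^d$, and divide the matrix by $2(\Lambda+3)$. We obtain $f_U\in\mathcal W_d$ with
$$f_U=\frac{F_{\omega_U}+\Lambda\Gamma}{2(\Lambda+3)}\qquad\text{on every }Q_z.$$
The term $\Lambda\Gamma$ cancels in $f_U-f_{U'}$, and the two cases give the required gap. □

### 4.5 Proof of the Entropy Theorem

*Upper bounds.* Round the coefficients of a $1$-bounded word towards zero to multiples of $\varepsilon/(4d)$. This changes its function by at most $\varepsilon/2$ on $\mathcal X$. There are at most $d(8d/\varepsilon+1)^2$ rounded letters. So the logarithm of the number of rounded words of length at most $\ell$ is at most $C\ell\log(2d/\varepsilon)$.

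Combine this count with Lemma 1 and with Proposition 2 for accuracy $\varepsilon/2$. We obtain
$$H_2(\mathcal W_d,\varepsilon)\le Cd^{13/2}\varepsilon^{-5/2}\log(2d/\varepsilon),$$
which implies (3). In the same way, Proposition 3 gives
$$H_\infty(\mathcal W_d,\varepsilon)\le C_d\,\varepsilon^{-(\lceil d/2\rceil+2)/2}\log(2/\varepsilon).$$
Since $H_q$ is nondecreasing in $q$, these estimates and (F1) give the upper bounds in (1) and (2).

*Lower bounds.* For (2), apply Lemmas 7 and 8 with $e=d$, and let $\kappa=\min(d,\lceil d/2\rceil+2)$. We obtain $2^{|Z|}$ functions at pairwise $\|\cdot\|_\infty$-distance at least $\gamma_dK^{-2}$, where $|Z|=K^{\kappa-o(1)}$.

For (1), take $e=\kappa=\min(d,5)$. Then $|Z|=K^{e-o(1)}$. By (F2) and Lemma 8, there are at least $\exp(|Z|/8)$ functions whose pairwise $\|\cdot\|_1$-distances are at least
$$\gamma_d\,|Z|\,K^{-e}K^{-2}=K^{-2-o(1)}.$$

In either case, fix $\delta>0$ and put $K=\lfloor\varepsilon^{-1/(2+\delta)}\rfloor$. For small $\varepsilon$ the distances exceed $2\varepsilon$. The entropy is therefore at least $\varepsilon^{-\kappa/(2+\delta)+o(1)}$. Since $\delta$ is arbitrary, the lower bounds follow. □

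### 4.6 Proofs of the remaining results

**Proof of Theorem 2, part 1**

Put $\delta=\varepsilon/(4cR)$. Apply Lemma 1 and Proposition 2 to each $W_k/R$, and multiply the resulting letters by $R$. This gives $R$-bounded words $\omega_k$ with
$$\|f_{W_k}-F_{\omega_k}\|_1\le R\delta ,$$
all of length at most some integer $\ell\le Cd^{13/2}\delta^{-5/2}$.

Apply Lemma 2 to each word, with this $\ell$ and with $\Lambda=16d^3R/\delta$. The resulting matrices $W'_k$ satisfy the stated bounds on elasticity and norm. The set on which $\Lambda\min_j|x_j|<4dR$ has measure at most $4d^2R/\Lambda$. Hence
$$\|f_{W'_k}-\Lambda\Gamma-F_{\omega_k}\|_1\le16d^3R^2/\Lambda=R\delta.$$

The common term $\Lambda\Gamma$ cancels in the softmax. The derivative of the $k$th softmax coordinate in a direction $v$ is $h_k(v_k-\sum_lh_lv_l)$, so the softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The distance between the two models is therefore at most
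$$2\sum_{k=1}^c\|f_{W_k}-(f_{W'_k}-\Lambda\Gamma)\|_1\le4cR\delta=\varepsilon.\qquad\square$$

**Proof of Theorem 2, part 2**

Part 1 gives the upper bound. For the lower bound, let $\sigma(t)=1/(1+\exp(-t))$. Let $\mathcal S_m$ be the class of functions $\sigma(f_{W_1}-f_{W_2})$, where $W_1,W_2$ are arbitrary matrices of elasticity $m$.

For $0<s<1$, such a function exceeds $s$ at $x$ exactly when there is a path $p$ such that, for all paths $p'$,
$$\sum_{(i,j)\in p}(W_1)_{ij}x_j-\sum_{(i,j)\in p'}(W_2)_{ij}x_j>\sigma^{-1}(s).$$
There are at most $(2m)^d$ paths. So the outcomes on $N$ pairs $(x,s)$ are determined by at most $M=N(2m)^{2d}$ affine inequalities in $P=2m(d+1)$ weights. By the usual count for hyperplane arrangements [4], these inequalities have at most $\sum_{i\le P}\binom Mi\le(M+1)^P$ truth patterns. The inequality $2^N\le(M+1)^P$ bounds the pseudo-dimension of $\mathcal S_m$ by $C_d\,m\log(2m)$.

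Write $m^*=m^*(\varepsilon)$. Part 1 gives $\log(2m^*)\le C_d\log(2/\varepsilon)$. By (F4),
$$H_1\Bigl(\bigcup_{m\le m^*}\mathcal S_m,\ \varepsilon\Bigr)\le C_d\,m^*\log^2(2/\varepsilon).$$

For $\|W\|\le1$, the model $(W,0)$ has $h_1=\sigma(f_W)$. By the definition of $m^*$, the same balls with radius $2\varepsilon$ cover all these functions. Since $|f_W|\le d+1$ on $\mathcal X$, we have $|\sigma(f)-\sigma(f')|\ge\gamma_d|f-f'|$ for $f,f'\in\mathcal W_d$. The preimage in $\mathcal W_d$ of each ball thus has diameter at most $C_d\varepsilon$. Therefore
$$H_1(\mathcal W_d,C_d\varepsilon)\le C_d\,m^*\log^2(2/\varepsilon).$$
For $d\ge5$, equation (1) now gives $m^*\ge\varepsilon^{-5/2+o(1)}$. □

**Proof of Theorem 3**

Write $x=(1,y)$. For $U\subseteq\{-1,1\}^d$, define
$$g_U(x)=\max_{v\in\{-1,1\}^d}\bigl(v^{\mathsf T}y+\mathbf 1_{v\in U}/d\bigr).$$
Then $g_U\in\mathcal M_d$. The set on which all $|y_j|\ge1/(2d)$ has measure at least $1/2$ and is divided equally among the orthants. On this set,
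$$g_U(x)=\sum_j|y_j|+\mathbf 1_{\operatorname{sign}y\in U}/d.$$
By (F2), at least $\exp(2^d/8)$ of these functions are at pairwise $\|\cdot\|_1$-distance at least $1/(8d)$.

Put $R=2^{d/3}$. Suppose that each of them is within $1/(32d)$ of some $f_{W_1}-f_{W_2}$ with both norms at most $R$. Such differences are covered by
$$\exp\Bigl(2H_1\bigl(\mathcal W_d,\tfrac1{128dR}\bigr)\Bigr)$$
balls of radius $1/(64d)$. Since $2(1/32+1/64)<1/8$, the approximants of two of the selected functions cannot lie in the same ball. Now (3) gives
$$2^d/8\le Cd^7(dR)^{5/2}\log(256dR)\le Cd^{11}\,2^{5d/6}.$$
This is false for large $d$. □

**Proof of Proposition 1**

Write $w_p=(b_p,a_p)$ with $a_p\in\mathbb R^d$, and let $|a_p|_1$ be the sum of the moduli of the entries of $a_p$. The assumption gives $b_p+2|a_p|_1\le1$ for every path. A path that is optimal somewhere on $\mathcal X$ also satisfies $b_p+|a_p|_1\ge-1$, and hence $b_p\ge-3$.

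We have $b_p=S_0(i)$, where $i$ is the row in which $p$ leaves column $0$. Let $i_0$ be the first row with $S_0(i_0)\ge-3$. Delete the rows above $i_0$, and add their entries in column $0$ to $w_{i_0,0}$. This removes only paths that are never optimal on $\mathcal X$.

Every path that leaves column $0$ in the new first row has $|a_p|_1\le2$. For any other path, $a_p$ differs from the vector of such a path only by an initial sum of column $1$. Since $d\ge2$, this sum is itself a coordinate of the vector of such a path. Thus $|a_p|_1\le4$ and $b_p\le1$ for all remaining paths.

Finally, change column $0$ so that each $S_0(i)$ is replaced by $\max(S_0(i),-5)$. Every affected path then has score at most $-1$ on $\mathcal X$, so the function is unchanged there. The new matrix has norm at most $5$. □

## 5 Conclusion

For bounded warped-linear functions on the cube, the Representation Theorem gives the correct entropy exponent up to length five and overestimates it from length six on. The reason is the order structure of warping: the best beginning of a path improves with the row, while the best continuation deteriorates. In the supremum norm, this roughly halves the exponent. Under the uniform distribution, it caps the mean-square exponent at $5/2$. The same number is the optimal exponent for the elasticity needed to approximate bounded two-class warped softmax models when $d\ge5$.

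Three questions remain. First, the factors $\varepsilon^{o(1)}$ in Theorem 1 are not determined. Our lower bound loses the density of Behrend's sets, and we do not know whether some such loss is necessary. Second, we have not optimized the power of $d$ in (3). Third, the exponents for $2<q<\infty$ are open for $d\ge7$.
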